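# An Algebraic Criterion for Steering Concepts under Stochastic Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concepts are often extracted from neural representations so that they can be edited. When the features are an injective function of the concepts, every edit of the concepts can be carried out on the features. We ask which edits can still be carried out exactly when the features also contain Gaussian noise, and how much extra noise this costs. For normalized semialgebraic representations, the cost is finite if and only if the edit is polynomial and satisfies an equation of integral dependence. In that case, we determine the cost at every noise level up to constant factors. For finite concept spaces, we determine it exactly at all sufficiently small noise levels. As applications, we show that no concept in a generic overcomplete dictionary can be exactly ablated, although the dictionary is identifiable. We also derive additive orthogonal representations from the ability to clamp concepts, and classify the steerable edits of circular features.

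## 1 INTRODUCTION

A main reason to extract concepts from a neural network is to intervene on them. If the features are $z=g(c)$ for an injective decoder $g$, then a concept-level intervention $f$ is implemented by the feature-level map $g\circ f\circ g^{-1}$.

Squires and Ravikumar (2026) use this observation to motivate an identifiability theory for *latent concept generative models* (LC-GMs). Their theory allows stochastic mixing, such as $Z=g(C)+\varepsilon$ with Gaussian $\varepsilon$. In such a model, $g$ can be identifiable even though $C$ cannot be recovered from $Z$, so the formula $g\circ f\circ g^{-1}$ no longer applies. This raises a question: *once a noisy concept model is identified, which of its interventions can be performed?*

We say that a randomized edit of the features implements $f$ if, whatever the true concept $c$, its output is distributed as a feature vector generated from $f(c)$. We allow the noise level to be multiplied by a factor, and call the smallest such factor the *steering cost*.

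Computing this cost is a problem of comparing experiments (Blackwell, 1953). Hansen and Torgersen (1974) solved the comparison problem for linear Gaussian models. Lou, Bresler and Pananjady (2025) simulate nonlinear functions of a scalar Gaussian mean up to total variation error $\epsilon$, with a variance that grows polylogarithmically in $1/\epsilon$. Here, we ask when the error can be zero at finite variance.

Since low Gaussian noise is equivalent to many samples, our question is also related to large-sample comparison through Rényi divergences. This theory was developed for two states by Mu et al. (2021), for finitely many states and outcomes by Farooq et al. (2024), and for continuous outcomes by Haapasalo (2026). Our main theorem instead concerns one observation, an arbitrary noise level, and a continuum of states.

**Contributions.**

1. We define steering kernels and the steering cost (Section 3).
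2. We give a geometric lower bound on the cost, and show that it is attained for finite concept spaces at all sufficiently small noise levels (Theorem 1).
3. Our main result, the *integrality theorem* (Theorem 2), characterizes the interventions of finite cost on normalized semialgebraic representations. At noise level $\sigma$, their cost has order $\max(1,\sigma)^{k-1}$, where $k$ is the degree of the edit.
4. We apply these results to sparse dictionaries, clamping, and circular features (Section 5).

## 2 NOTATION

**Markov kernels.** We follow Squires and Ravikumar (2026). The concept space $\mathcal C$ is a Polish Borel space, $LK$ is the composition of the kernels $K$ and $L$, and $E_f$ is the Dirac kernel of a function $f$. An LC-GM is a pair $(Q,K)$ of a concept distribution and a mixing kernel.

**Geometry.** On $\mathbb R^p$ and $\mathbb C^p$, we write $x\cdot y=\sum_i x_iy_i$ and $|x|^2=\sum_i|x_i|^2$. For a matrix, $\|A\|$ is the operator norm. An **ellipsoid** is the image of the unit sphere $\mathbb S\subset\mathbb R^p$ under an invertible affine map.

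A set $S\subseteq\mathbb R^p$ is **semialgebraic** if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Its **Zariski closure** $V\subseteq\mathbb C^p$ is the common zero set of the polynomials vanishing on $S$.

## 3 STEERING IN LATENT CONCEPT GENERATIVE MODELS

### 3.1 Basic Definitions

Fix an injective measurable decoder $g\colon\mathcal C\to\mathbb R^p$, and consider the mixing kernels
$$K_\sigma\colon c\mapsto\mathcal N(g(c),\sigma^2I),\qquad\sigma>0.$$
Any positive definite noise covariance reduces to this case by whitening. An **intervention** is a measurable map $f\colon\mathcal C\to\mathcal C$.

**Definition 1.** For $\kappa>0$, the intervention $f$ is **$\kappa$-steerable at $\sigma$** if some Markov kernel $F$ on $\mathbb R^p$, called a **steering kernel**, satisfies
$$FK_\sigma=K_{\kappa\sigma}E_f.\tag{1}$$
The **steering cost** $\operatorname{cost}_\sigma(f)\in[0,\infty]$ is the infimum of such $\kappa$.

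Equivalently, for every $Q$, the kernel $F$ takes the feature distribution of $(Q,K_\sigma)$ to that of $(E_fQ,K_{\kappa\sigma})$. Similar commutation conditions define consistency between causal models (Rubenstein et al., 2017).

We call $S=g(\mathcal C)$ the **embedded concept space** and $h=g\circ f\circ g^{-1}\colon S\to S$ the **edit map**. Then (1) says that $F$ takes $\mathcal N(\mu,\sigma^2I)$ to $\mathcal N(h(\mu),\kappa^2\sigma^2I)$ for all $\mu\in S$. In particular, the cost does not depend on how the concepts are parameterized.

**Example 1 (Encode, edit, decode).** One might sample a concept from the posterior, apply $f$, and decode. Take $g(c)=c$ on $\{-1,1\}$, a uniform prior, and $f(c)=-c$. This procedure outputs a mixture of two Gaussians, so it does not satisfy (1). The map $z\mapsto-z$ does, with $\kappa=1$.

### 3.2 Elementary Constructions

We use two standard facts about Gaussian experiments.

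**Lemma 1.**

(a) If $\tau\ge\|A\|\sigma$, a single kernel takes $\mathcal N(\mu,\sigma^2I)$ to $\mathcal N(A\mu+b,\tau^2I)$ for all $\mu$.

(b) For every positive integer $n$, $\operatorname{cost}_\sigma(f)\le\operatorname{cost}_{\sqrt n\sigma}(f)$.

*Proof.* For (a), apply $x\mapsto Ax+b$ and add Gaussian noise with covariance $\tau^2I-\sigma^2AA^\top$. For (b), let $X\sim\mathcal N(\mu,\sigma^2I)$ and draw independent standard Gaussians $\xi_1,\dots,\xi_n$. The vectors $X+\sqrt n\sigma(\xi_i-\bar\xi)$ are independent with law $\mathcal N(\mu,n\sigma^2I)$. Steer each independently and average the results. ∎

## 4 MAIN RESULTS

By Lemma 1(a), affine edits have finite cost. We now study when other edits do.

### 4.1 The Hull Constant

**Definition 2.** The **hull constant** $\Lambda(f)$ is the least $\Lambda\ge0$ such that
$$\Big|h(\mu_0)-\sum_i\lambda_ih(\mu_i)\Big|\le\Lambda\Big|\mu_0-\sum_i\lambda_i\mu_i\Big|\tag{2}$$
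for all finite families $\mu_0,\mu_1,\dots,\mu_n\in S$ and all probability vectors $(\lambda_1,\dots,\lambda_n)$. If there is no such $\Lambda$, we set $\Lambda(f)=\infty$.

Inequality (2) strengthens the Lipschitz condition. It also appears in the work of Ciosmak (2021) on extensions of Lipschitz maps.

**Theorem 1.**

(i) For every $\sigma$, we have $\operatorname{cost}_\sigma(f)\ge\Lambda(f)$.

(ii) Suppose $S$ meets the relative interior of its convex hull. Then $\operatorname{cost}_\sigma(f)=\Lambda(f)$ for all $\sigma$. This value is the least $\|A\|$ such that $h(\mu)=A\mu+b$ on $S$, and is infinite if $h$ is not affine.

(iii) Suppose $\mathcal C$ is finite and $0<\Lambda(f)<\infty$. Then $f$ is $\Lambda(f)$-steerable at all sufficiently small $\sigma$.

*Proof of (i).* We use data processing for the multivariate Rényi divergences of Mu et al. (2021) and Farooq et al. (2024). Let $F$ satisfy (1), and let $p_i,q_i$ be the input and output densities at $\mu_i$. Draw $X\sim p_0$ and $Y\sim F(\cdot\mid X)$. Then $(q_i/p_i)$ need not be constant, but the likelihood ratios satisfy
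$$\frac{q_i}{q_0}(Y)=\mathbb E\Big[\frac{p_i}{p_0}(X)\,\Big|\,Y\Big].$$
For $t>0$, the function $\ell\mapsto\prod_i\ell_i^{-t\lambda_i}$ is convex on the positive orthant. Jensen's inequality gives
$$\mathbb E\prod_i\Big(\frac{q_i}{q_0}(Y)\Big)^{-t\lambda_i}\le\mathbb E\prod_i\Big(\frac{p_i}{p_0}(X)\Big)^{-t\lambda_i}=\exp\frac{t^2|\mu_0-\sum_i\lambda_i\mu_i|^2+t\sum_i\lambda_i|\mu_0-\mu_i|^2}{2\sigma^2}.$$
The left side is given by the same formula with $h(\mu_i)$ and $\kappa\sigma$. Letting $t\to\infty$ yields (2) with $\Lambda=\kappa$.

*Proof of (ii).* Suppose $\Lambda=\Lambda(f)<\infty$. Translate the input and output so that $0\in S$ is a relative interior point of the hull and $h(0)=0$. By (2),
$$\Big|\sum_i a_ih(\mu_i)\Big|\le\Lambda\Big|\sum_i a_i\mu_i\Big|\tag{3}$$
whenever all $a_i\ge0$. For each $\mu\in S$, we can write $-\mu=\sum_jb_j\mu_j$ with $b_j\ge0$ and $\mu_j\in S$. Then (3) gives $-h(\mu)=\sum_jb_jh(\mu_j)$. Substituting these expressions for the negative terms extends (3) to all real coefficients. Thus $h$ extends to a linear map of norm at most $\Lambda$. Lemma 1(a) and part (i) complete the proof. ∎

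See Appendix A.1 for the proof of (iii). The large-sample theorem of Farooq et al. (2024) assumes finitely many outcomes and strict inequalities. Part (iii) has unbounded likelihood ratios, and it holds at the critical value itself.

### 4.2 Integrality Theorem

Theorem 1(ii) leaves room for nonaffine steering only when $S$ lies on the boundary of its convex hull. This happens for *normalized* representations, where $g(c)$ has constant norm up to an invertible gain and a bias, so that $S$ lies on an ellipsoid. For a continuum of concepts, there is a further obstruction, which we describe using the classical notion of integral dependence.

**Definition 3.** The edit map $h$ is **integral** if it agrees on $S$ with a polynomial map, and each of its coordinates $u$ satisfies on $S$ an equation
$$u^m+a_1u^{m-1}+\dots+a_m=0,\tag{4}$$
where $m\ge1$ and $a_j$ is a polynomial on $\mathbb R^p$ of degree at most $j$. The **degree** of $h$ is the least degree of a polynomial map agreeing with it on $S$.

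Equivalently, $h$ is a polynomial map that grows at most linearly on the complex variety $V$ (Lemma 2 below).

**Theorem 2.** Let $S$ be semialgebraic and let $f$ be nonconstant.

(i) If $\operatorname{cost}_\sigma(f)<\infty$ for some $\sigma$, then $h$ is integral.

(ii) If $S$ lies on an ellipsoid and $h$ is integral of degree $k$, then there is a constant $C$ such that, for all $\sigma>0$,
$$C^{-1}\max(1,\sigma)^{k-1}\le\operatorname{cost}_\sigma(f)\le C\max(1,\sigma)^{k-1}.$$

See Appendices A.2–A.5 for the proof. No regularity of $f$ is assumed: polynomiality is a conclusion. For (i), we continue the steering identity to complex means. For (ii), equation (4) reduces the $n$-th power of each coordinate of $h$ to degree $n+O(1)$. This lets us represent the target likelihood by a convergent series, which normalization allows us to make nonnegative.

The ellipsoid assumption cannot simply be dropped. On $S=\{-1,0,1\}$, the map $h(\mu)=\mu^2$ is integral, but has infinite cost by Theorem 1(ii).

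**Example 2 (Parity).** Let $g$ be the identity on $\{0,1\}^{m+1}$, which lies on a sphere, and let $f(c)=(0,\dots,0,c_1\oplus\dots\oplus c_m)$. Every map on a finite set is integral, and this one has degree $m$.

In (2), let $w$ be the weight on points whose parity differs from that of $\mu_0$. The left side is $w$. The vector on the right has $\ell_1$ norm at least $w$ in its first $m$ coordinates, so its Euclidean norm is at least $w/\sqrt m$. Equality holds for uniform weights on the $m$ corresponding neighbors of $\mu_0$. Hence, although $h$ is 1-Lipschitz, its cost is exactly $\sqrt m$ at low noise and has order $\sigma^{m-1}$ at high noise.

## 5 APPLICATIONS

### 5.1 SAEs and Dictionary Learning

Let $\mathcal C$ be the set of $s$-sparse vectors in $\mathbb R^d$, with $s\ge1$ and $d\ge2$, and let $g(c)=Gc$ with $\operatorname{spark}(G)>2s$. Squires and Ravikumar (2026) use this identifiable dictionary model to study sparse autoencoders (SAEs). Known Gaussian noise does not affect its identifiability. Let $f_i$ be the **ablation** that sets $c_i$ to zero.

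**Claim 1.** Let $\theta_i$ be the angle between the column $G_i$ and the span of the other columns. Then $\operatorname{cost}_\sigma(f_i)=1/\sin\theta_i$ for all $\sigma$. In particular, if $d>p$ and every $p$ columns are independent, then every ablation has infinite cost.

*Proof.* Since $0\in S=-S$, Theorem 1(ii) applies. An affine edit map must be linear, annihilate $G_i$, and fix the other columns. Such a map exists exactly when $\theta_i>0$. On the column space, it is then an oblique projection of norm $1/\sin\theta_i$. ∎

The claim also holds for nonnegative or bounded codes. Indeed, the probabilities on both sides of (1) are analytic in $c$ on each coordinate subspace, so the identity extends from any open part of that subspace.

### 5.2 Clamping and Linear Representations

Let $\mathcal C=\mathcal A\times\mathcal B$. The **clamp** to $a\in\mathcal A$ is the intervention $(a',b)\mapsto(a,b)$. Park, Choe and Veitch (2024) propose representing separately manipulable concepts by orthogonal directions. In our setting, this structure follows from steerability.

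**Claim 2.** Fix any $\sigma>0$. Every clamp has cost at most $1$ if and only if $g(a,b)=z_0+g_1(a)+g_2(b)$, where $g_1$ and $g_2$ take values in orthogonal subspaces.

*Proof.* If $g$ has this form, each clamp acts by an orthogonal projection followed by a translation.

Conversely, set $x_1=g(a,b)$, $x_2=g(a,b')$, $x_3=g(a',b')$ and $x_4=g(a',b)$. Apply (2) to the clamp to $a$, with base point $x_1$ and weights $(1-t,t)$ on $(x_2,x_3)$:
$$|x_1-x_2|\le|x_1-x_2-t(x_3-x_2)|.$$
Letting $t\downarrow0$ gives $(x_1-x_2)\cdot(x_3-x_2)\le0$. Exchanging $a$ with $a'$, or $b$ with $b'$, gives the corresponding inequality at each corner of the quadrilateral. The four inner products sum to $|x_1-x_2+x_3-x_4|^2$. Hence this vector vanishes, which is additivity, and each inner product vanishes, which is orthogonality. ∎

Steerability can therefore serve as an identifying assumption. On $\mathcal C=\{0,1\}^d$, suppose that every coordinate can be clamped at cost at most $1$. Then $g$ is affine with nonzero orthogonal columns. A transition between two such decoders is an affine symmetry of the cube. By the intersection theorem of Squires and Ravikumar (2026), this class is identifiable, for known $\sigma$, up to permuting and flipping bits. The only assumption on $Q$ is full support.

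### 5.3 Circular Features

Language models represent some periodic concepts on circles (Engels et al., 2025). To model these, let $\mathcal C=(\mathbb R/2\pi\mathbb Z)^d$, let $\Omega$ be a finite set generating $\mathbb Z^d$, and define
$$g(\theta)=\big(a_\omega\cos(\omega\cdot\theta),\ a_\omega\sin(\omega\cdot\theta)\big)_{\omega\in\Omega},\qquad a_\omega>0.$$
Then $g$ is injective, and $S$ is a semialgebraic subset of a sphere. Let $\Pi$ be the convex hull of $\pm\Omega$. For $\xi\in\mathbb Z^d$, let $|\xi|_\Omega$ be the least number of elements of $\pm\Omega$, with repetition, that sum to $\xi$.

**Claim 3.** An intervention has finite cost if and only if $f(\theta)=M\theta+\theta_0$ for an integer matrix $M$ with $M^\top\Pi\subseteq\Pi$. If $M\neq0$, its cost has order $\max(1,\sigma)^{k-1}$, where $k=\max_{\omega\in\Omega}|M^\top\omega|_\Omega$.

See Appendix B for the proof.

**Example 3 (Two quadratic edits).** Take $\Omega=\{(2,0),(3,0),(0,1)\}$. The copy $(\theta_1,\theta_2)\mapsto(\theta_1,\theta_1)$ needs the new frequency $(1,0)\in\Pi$. It is a nonaffine edit of a connected manifold, and it can be performed exactly, at a cost of order $\max(1,\sigma)$. The shear $(\theta_1,\theta_2)\mapsto(\theta_1,\theta_2+2\theta_1)$ is also quadratic in the features. It needs the frequency $(2,1)\notin\Pi$, so its cost is infinite.

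The hull constant cannot detect this difference. On a centered sphere, the Taylor remainder of a polynomial at $\mu_0$ is bounded by a multiple of $|\mu-\mu_0|^2=2\mu_0\cdot(\mu_0-\mu)$. Averaging over $\mu$ shows that both edits have $\Lambda(f)<\infty$. Thus Theorem 1(iii) fails for infinite concept spaces.

## 6 METHODOLOGICAL IMPLICATIONS

Identifiability and steerability require separate post-hoc checks. For a dictionary, the spark certifies the first, while the angles in Claim 1 determine the second. For a finite concept space, $\Lambda(f)$ gives a lower bound at all noise levels, and this bound can exceed the Lipschitz constant.

Exactness is demanding. For finite $\mathcal C$, decoding, editing and re-encoding already gives a total variation error that vanishes as $\sigma\to0$. Theorem 1(iii) also reproduces the probabilities of arbitrarily rare events.

For dictionaries, the obstruction persists in total variation. Let $\rho$ be the cosine between $G_i$ and another column $G_j$. Consider the mean $2\sigma G_j/|G_j|$ and its projection onto $G_i$. Their distance is $2\sigma\sqrt{1-\rho^2}$ before ablation and $2\sigma$ afterwards. By data processing, every kernel that approximates (1) with $\kappa=1$ has worst-case error at least
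$$\Phi(1)-\Phi\big(\sqrt{1-\rho^2}\big)\ge0.12\,\rho^2,$$
where $\Phi$ is the normal distribution function. This bound does not depend on $\sigma$.

## 7 DISCUSSION

Under deterministic mixing, injectivity makes every intervention available. Under Gaussian mixing, we have shown that the available interventions depend on the convex and algebraic geometry of the embedded concept space. Several questions remain.

**Other geometries and sharp constants.** Suppose an infinite semialgebraic $S$ lies on the boundary of its hull but on no ellipsoid. For nonaffine edits, we then have only necessary conditions. On ellipsoids, we have not determined the best constants in Theorem 2.

**Algorithms and other noise.** Our nonaffine kernels come from existence proofs, and we do not claim that they can be sampled efficiently. It would also be useful to compute steering costs for non-Gaussian base kernels.

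## A DEFERRED PROOFS (MAIN RESULTS)

### A.1 Proof of Theorem 1(iii)

Write $S=\{\mu_1,\dots,\mu_n\}$ and $\nu_i=h(\mu_i)/\Lambda(f)$. Then
$$\Big|\nu_j-\sum_i\lambda_i\nu_i\Big|\le\Big|\mu_j-\sum_i\lambda_i\mu_i\Big|\tag{5}$$
for all $j$ and all probability vectors $\lambda$. Let $p_i$ and $q_i$ be the densities of $\mathcal N(\mu_i,\sigma^2I)$ and $\mathcal N(\nu_i,\sigma^2I)$.

We show, for any points satisfying (5) in any dimension, that one kernel takes every $p_i$ to $q_i$ when $\sigma$ is small. Multiplying its output by $\Lambda(f)$ gives the theorem. We use induction on $n$. For $n=1$, a constant kernel works. For $n\ge2$, set
$$\Delta_{ij}=|\mu_i-\mu_j|^2-|\nu_i-\nu_j|^2\ge0.$$

**Preserved distances.** Suppose, after relabeling, that $\Delta_{12}=0$. After a rigid motion of the targets, $\nu_1=\mu_1$ and $\nu_2=\mu_2$. If $e=\mu_1-\mu_2$ is zero, delete one point.

Otherwise, apply (5) at $j=1$ with weights $(1-t,t)$ on the indices $(2,i)$. Letting $t\downarrow0$ gives $e\cdot\nu_i\ge e\cdot\mu_i$. Exchanging $1$ and $2$ gives equality. We can therefore pass the component along $e$ through unchanged. The projections onto $e^\perp$ still satisfy (5), and the first two pairs now coincide, so induction handles the remaining, independent component.

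**Constants.** We may now assume $\Delta=\min_{i\ne j}\Delta_{ij}>0$. Set
$$R=\max_{i,j}|\mu_i-\mu_j|,\quad L=\max_{i\ne j}\frac{|\nu_i-\nu_j|}{|\mu_i-\mu_j|}<1,\quad\delta=\frac{\Delta}{8R},\quad\rho=\frac{(1-L)\delta}2,\quad\eta=\frac1{4n}.$$
The balls $U_j$ of radius $\delta$ about $\mu_j$ are disjoint. Let $U$ be their union, and let $v_\rho$ be the volume of a ball of radius $\rho$.

For a standard Gaussian $\xi$, we have $\Pr(|\xi|\ge\sqrt p+t)\le e^{-t^2/2}$. Hence, for all small $\sigma$, we have $e^{-\Delta/(4\sigma^2)}\le\eta$ and
$$\Pr(|\sigma\xi|\ge w+\rho)\le\eta\,v_\rho\,(2\pi\sigma^2)^{-p/2}e^{-w^2/(2\sigma^2)}\qquad\text{for all }w\ge0.\tag{6}$$
Fix such a $\sigma$.

**Mapping atypical inputs.** By Kirszbraun's theorem, $\mu_i\mapsto\nu_i$ extends to an $L$-Lipschitz map $\psi$ on $\mathbb R^p$. For $x\notin U$, let $J(x,\cdot)$ be the uniform density on the ball of radius $\rho$ about $\psi(x)$. Set $J(x,\cdot)=0$ for $x\in U$.

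If $J(x,y)>0$, then $|y-\nu_i|\le L|x-\mu_i|+\rho\le|x-\mu_i|-\rho$ for all $i$. Thus (6) gives
$$\int J(x,y)p_i(x)\,dx\le\eta\,q_i(y).\tag{7}$$

**Choosing inputs for each output.** Fix $j$ and $y$, and put $u=y-\nu_j$. By the minimax theorem and (5),
$$\begin{aligned}&\min_{|v|\le|u|}\max_i\big[v\cdot(\mu_i-\mu_j)-u\cdot(\nu_i-\nu_j)\big]\\&\qquad=\max_\lambda\Big[-|u|\Big|\sum_i\lambda_i\mu_i-\mu_j\Big|-u\cdot\Big(\sum_i\lambda_i\nu_i-\nu_j\Big)\Big]\le0.\end{aligned}$$
Let $v$ be the least-norm vector with $v\cdot(\mu_i-\mu_j)\le u\cdot(\nu_i-\nu_j)$ for all $i$. It is a Borel function of $u$, and $|v|\le|u|$.

If $|u|\le\delta$, let $B_{j,y}=U_j$. Otherwise, let $B_{j,y}$ be the ball of radius $\rho$ about $\mu_j+(1-\delta/|u|)v$. In the second case, each $x\in B_{j,y}$ satisfies $|x-\mu_j-v|\le2\delta$ and $|x-\mu_j|\le|u|-\rho$. In both cases, for $x\in B_{j,y}$ and $i\ne j$,
$$\sigma^2\log\frac{p_i(x)q_j(y)}{p_j(x)q_i(y)}=(x-\mu_j)\cdot(\mu_i-\mu_j)-u\cdot(\nu_i-\nu_j)-\frac{\Delta_{ij}}2\le2\delta R-\frac\Delta2=-\frac\Delta4.\tag{8}$$

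Given a measurable $s\colon\mathbb R^p\to[\frac12,1]$, define
$$\phi_{j,y}(x)=\begin{cases}s(x)\mathbf 1_{U_j}(x)\big/\int_{U_j}sp_j,&|y-\nu_j|\le\delta,\\[2pt]\mathbf 1_{B_{j,y}}(x)\big/\big(v_\rho\,p_j(x)\big),&|y-\nu_j|>\delta.\end{cases}$$
Then $\phi_{j,y}p_j$ is a probability density on $B_{j,y}$. By (6), for every $x$,
$$\int_{|y-\nu_j|>\delta}q_j(y)\phi_{j,y}(x)\,dy\le\eta.\tag{9}$$

**Matching the output densities.** We correct errors by inverting a nearly diagonal matrix, as in Farooq et al. (2024, Lemma 12), but separately for each $y$. Set
$$N_{ij}(y)=\frac{q_j(y)}{q_i(y)}\int\phi_{j,y}\,p_i,\qquad b_i(y)=1-\frac1{q_i(y)}\int s(x)J(x,y)p_i(x)\,dx.$$
We have $N_{jj}=1$. By (8), $0\le N_{ij}\le\eta$ for $i\ne j$, and by (7), $1-\eta\le b_i\le1$. Thus $a(y)=N(y)^{-1}b(y)$ exists, has sup norm at most $4/3$, and satisfies $a_i(y)\ge1-\eta-1/3>0$. The nonnegative function
$$F(x,y)=s(x)J(x,y)+\sum_ja_j(y)q_j(y)\phi_{j,y}(x)$$
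therefore satisfies
$$\int F(x,y)p_i(x)\,dx=q_i(y)\qquad\text{for all }i,y.\tag{10}$$

**Normalization.** It remains to choose $s$ so that $F$ is a Markov kernel. Define
$$s^+(x)=1-\sum_j\int_{|y-\nu_j|>\delta}a_j(y)q_j(y)\phi_{j,y}(x)\,dy.$$
By (9), $s^+$ takes values in $[\frac12,1]$.

The set $\{s\in L^\infty:\frac12\le s\le1\}$ is convex, and is compact and metrizable in the weak-* topology. Along a weak-* convergent sequence, $N(y)$ and $b(y)$ converge for each $y$, and hence so does $a(y)$. By dominated convergence, $s^+$ converges pointwise and boundedly. Thus $s\mapsto s^+$ is weak-* continuous, and the Schauder–Tychonoff theorem gives a fixed point. Choose its representative so that $s=s^+$ everywhere.

For this $s$,
$$\int F(x,y)\,dy=1+s(x)\sum_j(w_j-1)\mathbf 1_{U_j}(x),\qquad w_j=\frac{\int_{|y-\nu_j|\le\delta}a_jq_j}{\int_{U_j}sp_j}.$$
Integrating (10) over $y$ gives $\sum_jM_{ij}(w_j-1)=0$, where $M_{ij}=\int_{U_j}sp_i$. By (8) at $y=\nu_j$, we have $M_{ij}\le\eta M_{jj}$ for $i\ne j$. So $M$ is strictly diagonally dominant by columns, and hence invertible. It follows that every $w_j=1$, and $F$ is a Markov kernel. ∎

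### A.2 Algebraic Preliminaries

Let $S$ be semialgebraic with Zariski closure $V$. We use the following result of Björk (1974): *if an entire function has polynomial growth on an algebraic subset of $\mathbb C^p$, then it agrees on that subset with a polynomial.* The next two lemmas are standard, and we include their proofs for completeness.

**Lemma 2.** A complex polynomial $u$ satisfies an equation (4) on $S$, with complex polynomials $a_j$, if and only if $|u(w)|\le C(1+|w|)$ on $V$ for some $C$. If $u$ is real on $S$, the $a_j$ can be taken real.

*Proof.* An equation (4) extends from $S$ to $V$, where it implies $|u|\le2\max_j|a_j|^{1/j}$.

Conversely, let $W$ be an irreducible component of $V$, of dimension $e$. A generic linear map $\ell\colon W\to\mathbb C^e$ is a finite branched covering with $|w|\le C(1+|\ell(w)|)$ (Noether normalization; see Chirka, 1989, §7). Away from the branch locus, the $j$-th elementary symmetric function of the values of $u$ on $\ell^{-1}(z)$ is holomorphic in $z$ and is $O((1+|z|)^j)$. By the Riemann extension theorem and Liouville's theorem, it is a polynomial of degree at most $j$. This gives an equation (4) on $W$.

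The product of these equations over all components again has the form (4). For the last assertion, take real parts. ∎

**Lemma 3.** An entire function that vanishes on $S$ vanishes on $V$.

*Proof.* For each irreducible component $W$, the semialgebraic set $S\cap W$ is Zariski dense in $W$. It therefore has real dimension $e=\dim_{\mathbb C}W$, and contains an $e$-dimensional real analytic submanifold of the regular locus of $W$ (Bochnak et al., 1998, §§2.8–2.9). This submanifold lies in $\mathbb R^p$, so complexifying its parameterization gives a chart of $W$. The function vanishes on this chart. Since the regular locus is connected and dense, it vanishes on $W$. ∎

### A.3 Proof of Theorem 2(i)

By Lemma 2, integrality is unchanged by invertible affine changes of the input and output. We may therefore assume that $0\in S$, $h(0)=0$, and $F$ takes $\mathcal N(\mu,I)$ to $\mathcal N(h(\mu),I)$ for all $\mu\in S$.

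Draw $X\sim\mathcal N(0,I)$ and $Y\sim F(\cdot\mid X)$, so that $Y\sim\mathcal N(0,I)$. For $w,t\in\mathbb C^p$, define
$$L_w=e^{w\cdot X-w\cdot w/2},\qquad H(w)=\mathbb E[YL_w],\qquad\Psi_t(w)=\mathbb E[e^{t\cdot Y}L_w].$$
We have $\mathbb E|L_w|^2=e^{|w|^2}$ and $\mathbb E|e^{t\cdot Y}|^2\le e^{2|t|^2}$. By Cauchy–Schwarz, $H$ and $\Psi_t$ are entire, and $|\Psi_t(w)|\le e^{|t|^2+|w|^2/2}$.

For $w\in S$, the variable $L_w$ is the likelihood ratio of $\mathcal N(w,I)$ to $\mathcal N(0,I)$. Hence $H(w)=h(w)$ and
$$\Psi_t(w)=\exp\big(t\cdot H(w)+t\cdot t/2\big).$$
By Lemma 3, the displayed identity holds on $V$. Consequently,
$$\operatorname{Re}\big(t\cdot H(w)\big)\le\tfrac32|t|^2+\tfrac12|w|^2\qquad\text{for all }w\in V,\ t\in\mathbb C^p.$$
Choosing $t=\overline{H(w)}/3$ gives $|H(w)|\le\sqrt3\,|w|$ on $V$. By Björk's theorem, $H$ agrees on $V$ with a polynomial map, which can be taken real because $h$ is real. By Lemma 2, $h$ is integral. ∎

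### A.4 Proof of the Upper Bound in Theorem 2(ii)

**Reductions.** Write $S=A\tilde S+b$ with $\tilde S\subseteq\mathbb S$. The conjugated edit map on $\tilde S$ is integral of the same degree. By Lemma 1(a), the cost on $S$ at $\sigma$ is at most $\|A\|\|A^{-1}\|$ times the cost on $\tilde S$ at $\|A^{-1}\|\sigma$. So assume $S\subseteq\mathbb S$. We may assume $p\ge2$, since otherwise $h$ is affine.

By Lemma 1(b) with $n=\lceil\sigma^{-2}\rceil$, it suffices to consider $\sigma\ge1$. Put $r=1/\sigma\le1$. We construct a kernel taking
$$\mathcal N(r\mu,I)\quad\text{to}\quad\mathcal N(\epsilon r^kh(\mu),I)\qquad\text{for all }\mu\in S,\tag{11}$$
with $\epsilon>0$ independent of $r$. Rescaling then gives $\operatorname{cost}_\sigma(f)\le\sigma^{k-1}/\epsilon$. All constants below are independent of $r$.

**Reducing powers.** Let $u$ be a coordinate of $h$, represented by a polynomial of degree at most $k$ and satisfying (4). Define $P_n=u^n$ for $n<m$, and $P_n=-\sum_{j=1}^ma_jP_{n-j}$ for $n\ge m$. By induction, $P_n=u^n$ on $S$ and $\deg P_n\le\min(kn,\,n+km)$. Likewise, $\sup_{\mathbb S}|P_n|\le C^n$ as soon as $C\ge\sup_{\mathbb S}|u|$ and $\sum_jC^{-j}\sup_{\mathbb S}|a_j|\le1$.

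Multiplying over coordinates, we obtain an integer $D$ and, for each multi-index $\alpha$, a polynomial $P_\alpha$ such that
$$P_\alpha=h^\alpha\text{ on }S,\qquad\deg P_\alpha\le\min(k|\alpha|,\,|\alpha|+D),\qquad\sup_{\mathbb S}|P_\alpha|\le C^{|\alpha|}.\tag{12}$$

**Inverting on the sphere.** Let $\omega$ be the uniform distribution on $\mathbb S$, and define $T\phi(\mu)=\int e^{rx\cdot\mu}\phi(x)\,\omega(dx)$ for $\mu\in\mathbb S$. By the Funk–Hecke formula, $T$ multiplies spherical harmonics of degree $j$ by
$$\lambda_j=\Gamma(p/2)\sum_{i\ge0}\frac{(r/2)^{j+2i}}{i!\,\Gamma(i+j+p/2)}\ge\frac{r^j}{p^j\,j!}.$$
Also, $1\le\lambda_0\le e$.

The polynomials of degree at most $N$ restrict to a rotation-invariant space on $\mathbb S$ of dimension at most $2^{N+p}$. On such a space, the sup norm is at most the square root of the dimension times the $L^2(\omega)$ norm. Hence every such polynomial $P$ equals $T\phi$ on $\mathbb S$ for some $\phi$ with
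$$\|\phi\|_\infty\le2^p(2p)^NN!\,r^{-N}\sup_{\mathbb S}|P|.$$
By (12), there are functions $\phi_\alpha$ with $T\phi_\alpha=h^\alpha$ on $S$ and
$$r^{k|\alpha|}\|\phi_\alpha\|_\infty\le C^{|\alpha|+1}(|\alpha|+D)!.$$

For $t\in\mathbb R^p$, set $\chi_t=\sum_{\alpha\ne0}r^{k|\alpha|}t^\alpha\phi_\alpha/\alpha!$. The terms with $|\alpha|=n$ have total sup norm at most $C^{n+1}\|t\|_1^n(n+D)!/n!$. So there is a $\delta>0$ such that, for $|t|\le\delta$, the series converges uniformly and
$$\|\chi_t\|_\infty\le C|t|,\qquad T\chi_t=e^{r^kt\cdot h}-1\quad\text{on }S.$$
Shrink $\delta$ so that $\|\chi_t\|_\infty\le2^{-p}/e$ in this range.

**Positive representations.** For $|t|\le\delta$, the measure $\pi_t=(\lambda_0^{-1}+\chi_t)\,\omega$ is nonnegative and has mass at most $2$. It satisfies
$$\int e^{ra\cdot\mu}\,\pi_t(da)=e^{r^kt\cdot h(\mu)}\qquad\text{for all }\mu\in S.\tag{13}$$
For $|t|>\delta$, put $n=\lceil|t|/\delta\rceil$ and let $\pi_t$ be the $n$-fold convolution of $\pi_{t/n}$. This measure also satisfies (13). It is nonnegative, has mass at most $2^n$, and is supported in the ball of radius $n$.

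**Bounded unbiased estimators.** Define
$$W(x,a)=2^{p/2}\exp\big(r^2/4+|x|^2/2-|x-a|^2\big).$$
Maximizing over $x$ gives $0<W(x,a)\le2^{p/2}e^{1/4+|a|^2}$. For $X\sim\mathcal N(r\mu,I)$ with $|\mu|=1$, a Gaussian integral gives $\mathbb EW(X,a)=e^{ra\cdot\mu}$. Set
$$G_t(x)=\begin{cases}1+\int W(x,a)\chi_t(a)\,\omega(da),&|t|\le\delta,\\[2pt]\int W(x,a)\,\pi_t(da),&|t|>\delta.\end{cases}$$
This function is jointly measurable. The bounds above, with $n\le2|t|/\delta$ in the second case, give
$$G_t(x)\ge0,\qquad|G_t(x)-1|\le C|t|e^{C|t|^2},\qquad\mathbb EG_t(X)=e^{r^kt\cdot h(\mu)}\tag{14}$$
for all $t,x$ and all $\mu\in S$.

**The steering kernel.** Let $\gamma$ be the standard Gaussian density, and define
$$F_0(x,y)=\gamma(y)\,e^{-\epsilon^2r^{2k}/2}\,G_{\epsilon y}(x),\qquad m(x)=\int F_0(x,y)\,dy.$$
Since $h(S)\subseteq S\subseteq\mathbb S$, we have $|h(\mu)|=1$. By (14), $\mathbb EF_0(X,\cdot)$ is therefore the target density in (11). In particular, $\mathbb Em(X)=1$ for every $\mu\in S$.

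Also by (14), $|m(x)-1|\le C\epsilon$ uniformly in $x$ when $\epsilon$ is small, and $F_0(x,y)$ is bounded below by a positive constant for $|y|\le1$. Let $\beta$ be the uniform density on the unit ball, and set
$$F(x,y)=F_0(x,y)+(1-m(x))\,\beta(y).$$
For small $\epsilon$, this function is nonnegative, and it integrates to $1$ in $y$. The correction has expectation zero for every $\mu\in S$, so $F$ achieves (11). ∎

### A.5 Proof of the Lower Bound in Theorem 2(ii)

Since $f$ is nonconstant, $k\ge1$ and $\Lambda(f)>0$. By Theorem 1(i), it suffices to consider large $\sigma$. We use moment matching, as in lower bounds for high-noise estimation (Bandeira et al., 2020).

By minimality of $k$, there are finitely many $\mu_i\in S$ and real numbers $a_i$ such that $\sum_ia_ih(\mu_i)\ne0$, while $\sum_ia_iP(\mu_i)=0$ for all polynomials $P$ of degree less than $k$. Taylor expansion of the Gaussian density in $L^1$ gives
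$$\Big\|\sum_ia_i\,\mathcal N(\mu_i/\sigma,I)\Big\|_1\le C\sigma^{-k}.$$
It also gives constants $c,\epsilon_0>0$ such that
$$\Theta(\epsilon):=\Big\|\sum_ia_i\,\mathcal N(\epsilon h(\mu_i),I)\Big\|_1\ge c\,\epsilon\qquad\text{for }0<\epsilon\le\epsilon_0.$$
Markov kernels contract the $L^1$ norm, so $\Theta$ is nondecreasing by Lemma 1(a). If $f$ is $\kappa$-steerable at $\sigma$, then
$$c\min\Big(\frac1{\kappa\sigma},\epsilon_0\Big)\le\Theta\Big(\frac1{\kappa\sigma}\Big)\le C\sigma^{-k}.$$
For large $\sigma$, this forces $\kappa\ge(c/C)\,\sigma^{k-1}$. ∎

## B DEFERRED PROOFS (APPLICATIONS)

**Proof of Claim 3.** On $S$, the complex polynomials of degree at most $j$ are spanned by the characters $e^{i\xi\cdot\theta}$ with $|\xi|_\Omega\le j$. These frequencies lie in $j\Pi$.

Suppose the cost is finite. By Theorem 2(i), each $e^{i\omega\cdot f(\theta)}$ with $\omega\in\Omega$ is a trigonometric polynomial of modulus one. It is thus a unit in the ring of Laurent polynomials, and so a constant multiple of a character. Since $\Omega$ generates $\mathbb Z^d$, we obtain $f(\theta)=M\theta+\theta_0$ for an integer matrix $M$.

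Suppose that $\xi=M^\top\omega\notin\Pi$ for some $\omega\in\Omega$. Choose a linear functional $\ell$ with $\ell(\xi)>\max_\Pi\ell\ge0$. In an equation (4) for $u=a_\omega\cos(\omega\cdot f(\theta))$, the frequency $m\xi$ occurs in $u^m$. Every frequency in the other terms has a strictly smaller value of $\ell$, a contradiction. Hence $M^\top\Pi\subseteq\Pi$.

Conversely, any $\xi\in\Pi\cap\mathbb Z^d$ is a rational convex combination of $\pm\Omega$, so $|m\xi|_\Omega\le m$ for some $m\ge1$. The characters $e^{\pm i\xi\cdot\theta}$ are therefore polynomials on $S$ whose $m$-th powers have degree at most $m$. By Lemma 2, their linear combinations satisfy equations of the form (4). Thus $h$ is integral whenever $M^\top\Pi\subseteq\Pi$.

Since distinct characters are linearly independent, the degree of $h$ is $\max_{\omega\in\Omega}|M^\top\omega|_\Omega$. Theorem 2(ii) gives the cost when $M\neq0$, and constant interventions have cost zero. ∎
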